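# Black-Box Conversion of Algorithms for Learning from Weak Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtual labels turn a loss for true labels into a loss for weak labels. We ask when the same can be done with a whole algorithm: when can every polynomial-time learner designed for one kind of weak label be converted to work with another? We give exact answers for black-box conversions, that is, those valid relative to every oracle, with the label models held fixed. For realizable classification, both models may be arbitrary rational polytopes of mixing matrices, with an unknown matrix at each instance, provided that the model of the given learner keeps the classes distinguishable. The condition can be checked by linear programming, and the conversion is recursive. Suppose next that the given learner expects a known full-rank matrix $N$. Then agnostic classification converts if and only if $KM=N$ has a solution $K$ common to all the mixing matrices $M$ that the data may follow. Probability estimation under a continuous strictly proper loss converts if and only if there is a non-negative solution. In this black-box sense, noise rates and candidate-set sizes form strict hierarchies, and independent label models are ordered by a single odds ratio.

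## 1 Introduction

A weak label is a random signal about the true class, such as a noisy label or a set of candidates. Its distribution is described by a mixing matrix. Much of the theory concerns how to modify a loss so that it remains consistent under this mixing [1, 5, 15, 16].

Cid-Sueiro, García-García and Santos-Rodríguez [6] do so with a matrix of virtual labels. They determine the sets of mixing matrices for which the transformed loss is proper or classification calibrated. They also observe that the transformation preserves the convexity of all losses exactly when the virtual labels are non-negative, which is far more restrictive for probability estimation than for classification.

A transformed loss does not, however, come with an algorithm to minimize it. Parities are easily learned from true labels and are believed hard to learn from noisy ones [4], although virtual labels exist. This raises the question studied here. *Given two sets of mixing matrices, when does every efficient learner for one yield an efficient learner for the other?* In particular, does the sign of the virtual labels matter beyond convex optimization?

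The known conversions restrict either the algorithm or the labels. Statistical query algorithms tolerate classification noise [12] and information-preserving coarse labels [8]. Learners that tolerate uniform noise at every rate can be adapted to class-conditional noise [14]. Two adversarial noise models are compared, for efficient learners, in [3]. Outside learning theory, channels are compared by Blackwell's order [2] and by the weighted garbling order of Kim and Obara [13]. Ishai, Korb, Lou and Sahai [10] gave Blackwell's order a computational meaning in wiretap coding, using an ideally obfuscated program that releases a secret when its input passes a statistical test. Our lower bounds borrow that idea. We know of no earlier necessary and sufficient condition for converting arbitrary learners between weak label models.

We prove the following results.

1. We characterize conversion for realizable classification between polytopes of mixing matrices, assuming only that the model of the given learner separates the classes. One relabelling of the data is not always enough, but a recursion of relabellings is (Section 3.2).
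2. For learners designed for a known full-rank matrix, we characterize conversion for agnostic classification and for probability estimation. The two conditions differ only by a sign constraint (Section 3.3).
3. We compute the resulting orders for the independent and quasi-independent labels of [6] (Section 4).
4. For a known mixing matrix, the convexity condition of [6] is exactly the condition for converting all supervised probability estimators (Section 5).

The positive results are explicit algorithms in the ordinary model of computation. The computational lower bounds are oracle separations. They use no unproved assumption and exclude every black-box conversion, but they do not establish hardness in the ordinary model.

## 2 Formulation

### 2.1 Notation

There are $c\ge2$ classes. We write $e_j$ for a unit vector, $\mathbf 1$ for an all-ones vector and $u=\mathbf 1/c$ for the uniform distribution on classes. Inequalities between vectors or matrices are entrywise, and $\|\cdot\|$ is the maximum norm. The non-negative combinations of members of a set $\mathcal A$ form $\operatorname{cone}\mathcal A$. "Full rank" means full column rank.

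### 2.2 Weak Label Models

A mixing matrix is a $d\times c$ matrix whose columns are probability vectors. A *model* is a polytope $\mathcal Q$ of mixing matrices with rational vertices. A single rational matrix is a model, and the identity $I$ represents true labels. Models are fixed, and all constants and polynomials may depend on them.

Instances lie in $\mathcal X_n=\{0,1\}^n$. A *$\mathcal Q$-source* draws an instance and its class $(x,y)$ from a distribution $P$, draws a weak label $z$ from $M(x)e_y$, and shows $(x,z)$. Both $P$ and the map $x\mapsto M(x)\in\mathcal Q$ are arbitrary and unknown.

Let $\mathcal Q_j=\{Me_j:M\in\mathcal Q\}$. The model is *separated* if these $c$ polytopes are pairwise disjoint. Otherwise, even a constant class cannot always be recovered. A *type* of $\mathcal Q$ is a pair $t=(j(t),m_t)$, where $j(t)$ is a class and $m_t$ is a vertex of $\mathcal Q_{j(t)}$. For a single matrix, the types are just the classes.

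### 2.3 Learning Tasks and Replacement

Let $\mathcal F=(\mathcal F_n)$ be a class of functions on the sets $\mathcal X_n$.

**Definition 1 (Learner).** A learner for $\mathcal F$ from $\mathcal Q$ is a randomized algorithm that draws examples from a $\mathcal Q$-source and runs in time polynomial in $n$, $1/\epsilon$ and $1/\delta$. With probability at least $1-\delta$, it returns a circuit whose risk on the true classes is at most $\epsilon$ above the infimum over $\mathcal F_n$.

We consider three tasks.

- *Realizable classification* (r). The risk is the error probability, and $y=f(x)$ for some target $f\in\mathcal F_n$.
- *Agnostic classification* (a). The risk is the error probability, and $P$ is unrestricted.
- *Probability estimation* (p). Predictions are probability vectors, $P$ is unrestricted, and the risk of $g$ is $\mathbb E\,\tilde\Psi_y(g(x))$. Here $\tilde\Psi$ is any fixed non-negative strictly proper loss that is finite and continuous in the interior of the simplex, such as the square or logarithmic loss.

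**Definition 2 (Replacement).** Model $\mathcal Q$ *replaces* model $\mathcal R$ in a task if, relative to every oracle, each class with a learner from $\mathcal R$ has a learner from $\mathcal Q$. Learners and their output circuits may call the oracle. We write $\mathcal Q\succeq_r\mathcal R$, $\mathcal Q\succeq_a\mathcal R$ or $\mathcal Q\succeq_p\mathcal R$, according to the task.

A conversion that uses the given learner as a subroutine works with every oracle, so a failure of replacement excludes all such conversions. Some device of this kind is needed for unconditional statements. If $\mathrm P=\mathrm{NP}$, empirical risk minimization over circuits is efficient, and virtual labels make all full-rank matrices equivalent for realizable classification.

## 3 Characterization of Replacement

Throughout, $\mathcal Q$ describes the available data and has $d$ weak labels. The given learner expects $\mathcal R$, which has $d'$ weak labels.

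### 3.1 Relabelling

A non-negative $d'\times d$ matrix $K$ acts on data by rejection sampling, as in cost-sensitive learning [17]. Scale $K$ so that its column sums are at most one. Replace label $z$ by $w$ with probability $K_{wz}$, and discard the example with the remaining probability. An example whose label has distribution $m$ survives with probability $\mathbf 1^\top Km$, and its new label has distribution proportional to $Km$. When $\mathcal R=\{I\}$, the columns of $K$ are non-negative virtual labels.

**Definition 3.** A set $T$ of types of $\mathcal Q$ is *mixed* if it contains types of two different classes. A matrix $K\ge0$ is *valid on $T$* if

$$Km_t\in\operatorname{cone}\mathcal R_{j(t)}\qquad\text{for all }t\in T. \tag{1}$$

It *keeps* $t$ if $Km_t\ne0$.

### 3.2 Realizable Classification

**Theorem 1.** *Let $\mathcal Q$ and $\mathcal R$ be models, with $\mathcal R$ separated. Then $\mathcal Q\succeq_r\mathcal R$ if and only if, for every mixed set $T$ of types of $\mathcal Q$, some matrix valid on $T$ keeps a mixed subset of $T$.*

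*Proof.* See the Appendix.

The conversion relabels the data and learns to classify the types that survive. This classifier splits the instance space into regions, each of which almost entirely lacks some type. Fewer constraints (1) then apply in each region, so new relabellings become valid. The theorem says that when this recursion can get stuck, no other black-box method succeeds.

For single matrices, let $M_T$ denote the columns indexed by $T$. Then $M\succeq_r N$ if and only if, for each set $T$ of at least two classes,

$$KM_T=N_TD \tag{2}$$

has a solution with $K\ge0$ and $D\ge0$ diagonal of rank at least two.

Although there are exponentially many sets $T$, few need to be examined.

**Proposition 1.** *Given the vertices of all the $\mathcal Q_j$ and $\mathcal R_j$, the condition of Theorem 1 can be decided in polynomial time.*

*Proof.* Let $S(T)$ consist of the members of $T$ kept by some matrix valid on $T$. It can be found by linear programming. Sums of valid matrices are valid, so one matrix keeps all of $S(T)$. Moreover, $S(T)\cap T'\subseteq S(T')$ whenever $T'\subseteq T$.

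For each class $a$, start with all the types and repeatedly delete from the current set $T$ the members of $S(T)$ whose class is not $a$. If this stops at a mixed set, that set violates the condition. Conversely, let $T'$ violate it, and choose $a$ so that all members of $S(T')$ have class $a$. In the run for $a$, no member of $T'$ is ever deleted, so that run stops at a mixed set. ∎

Say that class $j$ is *anchored in* a set $T\ni j$ of classes if some weak label is possible under $j$ and impossible under every other class of $T$.

**Corollary 1.** *$M\succeq_r I$ if and only if every set of at least two classes has two members anchored in it.*

*Proof.* If a valid $K$ keeps $j$, then $K_{jz}M_{zj}>0$ for some $z$, and (1) forces $M_{zi}=0$ for the other $i\in T$. Conversely, send each anchoring label to its class and discard all other labels. ∎

**Example 1 (Threshold labels).** An annotator draws $l$ uniformly from $\{1,\dots,c-1\}$ and reports $l$ and whether $y\le l$. In any set of classes, the smallest and the largest are anchored. Hence every efficient supervised learner for the realizable task can be converted. Yet no relabelling valid on all classes keeps any of $2,\dots,c-1$.

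**Example 2 (Binary noise).** Let $c=2$, and let $M,N$ be positive and of full rank. The rows of $M$ generate the non-negative vectors whose ratio of coordinates lies between the least and the greatest $M_{z1}/M_{z2}$. Let $\omega(M)$ be the greatest ratio divided by the least. The matrix $D$ in (2) multiplies all ratios of $N$ by a common factor. Therefore

$$M\succeq_r N\iff\omega(M)\ge\omega(N).$$

Symmetric noise of rate $\rho$ has $\omega=(1-\rho)^2/\rho^2$. Thus, for any rational $0<\rho<\rho'<1/2$, there is an oracle relative to which some class is learnable at rate $\rho$ and not at rate $\rho'$.

### 3.3 Agnostic Classification and Probability Estimation

**Theorem 2.** *Let $\mathcal Q$ be a model and $N$ a rational full-rank mixing matrix. Then $\mathcal Q\succeq_a N$ if and only if some real matrix $K$ satisfies $KM=N$ for all $M\in\mathcal Q$.*

*Proof.* See the Appendix.

The conversion is the shift of virtual labels from [6], followed by sampling. When the condition fails, even constant classifiers cannot be learned from polynomially many examples. Agnostic classification therefore meets no purely computational obstacle. Probability estimation does.

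**Theorem 3.** *Let $\mathcal Q$ be a model and $N$ a rational full-rank mixing matrix. Then $\mathcal Q\succeq_p N$ if and only if some $K\ge0$ satisfies $KM=N$ for all $M\in\mathcal Q$. In particular, the relation does not depend on the loss $\tilde\Psi$.*

*Proof.* See the Appendix.

For single matrices, this condition is the weighted garbling order of [13]. It remains necessary when the function class is well specified.

**Corollary 2.** *For a single matrix $M$ and a full-rank $N$, the same condition characterizes replacement in the following task: given that the posterior $\eta(\cdot)$ belongs to $\mathcal F_n$, find $g$ with $\mathbb E\|g(x)-\eta(x)\|_1\le\epsilon$.*

*Proof.* If $KM=N$ with $K\ge0$, relabelling simulates an $N$-source exactly. Suppose there is no such $K$. Put $H=[\,I\ \ u\,]$ and regard $MH$ and $NH$ as mixing matrices for $c+1$ classes. The columns of $NH$ are distinct.

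If $KMH=NHD$, the first $c$ columns give $KM=ND'$, where $D'$ is the leading block of $D$. The last column then gives $D'u=D_{c+1,c+1}u$. So $D$ is a multiple of the identity, and it must be zero. Theorem 1 now provides an oracle and a class of functions $f$ learnable from $NH$ and not from $MH$.

The posteriors $\eta(x)=He_{f(x)}$ generate the same weak examples. Estimating them is equivalent to learning $f$, by rounding to the nearest column of $H$. ∎

**Example 3.** Binary noise with flip rates $1/100$ and $2/5$ has $\omega=148.5$, whereas symmetric noise of rate $1/10$ has $\omega=81$. The former replaces the latter in both classification tasks. It does not in probability estimation, since its interval of ratios $[1/60,\,99/40]$ does not contain $[1/9,\,9]$.

## 4 Models with Independent Labels

In the independent model of [6], the weak label is a set of candidates, written as $z\in\{0,1\}^c$. The true class enters with probability $\alpha$ and each other class with probability $\beta$, all independently. For rational $0<\beta<\alpha<1$, call its matrix $M_{\alpha\beta}$ and put

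$$\theta=\frac{\alpha(1-\beta)}{\beta(1-\alpha)}.$$

**Theorem 4.** *Let $N$ be a positive rational full-rank mixing matrix, and let $\rho_{ij}=\max_w N_{wi}/N_{wj}$. Then:*

- *$M_{\alpha\beta}\succeq_a N$ always;*
- *$M_{\alpha\beta}\succeq_r N$ if and only if $\rho_{i_1i_2}\rho_{i_2i_3}\cdots\rho_{i_li_1}\le\theta^l$ for every cycle of classes $i_1,\dots,i_l$;*
- *$M_{\alpha\beta}\succeq_p N$ if and only if $\rho_{ij}\le\theta$ for all $i,j$.*

*Proof.* Row $z$ of $M_{\alpha\beta}$ is a positive multiple of $(\theta^{z_1},\dots,\theta^{z_c})$. These are the staircase patterns of [11], the vertices of $[1,\theta]^c$. They generate the cone

$$\mathcal V=\{v\ge0: v_i\le\theta v_j\text{ for all }i,j\}.$$

This cone has non-empty interior, so $M_{\alpha\beta}$ has full rank and Theorem 2 gives the first claim. By Theorem 3, $M_{\alpha\beta}\succeq_pN$ holds exactly when every row of $N$ lies in $\mathcal V$. This is the third claim.

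For the second, consider (2) on the set of all classes. Non-zero members of $\mathcal V$ are positive, so any solution with $D\neq0$ has a positive diagonal. It then serves every smaller set too. The condition is thus that $\rho_{ij}D_{ii}\le\theta D_{jj}$ have a positive solution. After taking logarithms, this is a system of difference constraints, which is solvable exactly when no cycle violates the stated inequality. ∎

If $N$ is another independent model, with odds ratio $\theta'$, then $\rho_{ij}=\theta'$ for $i\ne j$. The last two conditions both become $\theta\ge\theta'$.

### 4.1 Quasi-Independent Labels

In the quasi-independent model of [6], the candidate set contains the true class and is uniform given its size. The distribution of the size is unknown and may depend on the class and the instance. Let $\mathcal Q^{(l)}$ be this model with sizes at most $l$, and let $U_l$ be its member with size exactly $l$.

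**Theorem 5.** *Let $1\le l,l'\le c-1$. The models $\mathcal Q^{(l)}$ and $U_l$ replace each other in all three tasks. The relation $U_l\succeq_aU_{l'}$ always holds, while each of $U_l\succeq_rU_{l'}$ and $U_l\succeq_pU_{l'}$ holds if and only if $l\le l'$.*

*Proof.* If $l\le l'$, adding uniformly chosen candidates turns any $\mathcal Q^{(l)}$-source into a $U_{l'}$-source with the same $P$. Also, $U_l\in\mathcal Q^{(l)}$.

Under $U_l$ and class $j$, the mean of $z$ is $(1-b)e_j+b\mathbf 1$, with $b=(l-1)/(c-1)<1$. Hence $U_l$ has full rank and Theorem 2 applies.

Finally, let $l>l'$ and $KU_l=U_{l'}D$ with $K\ge0$. Given an $l$-set $z$ and an $l'$-set $w$, choose $j\in z\setminus w$. Entry $(w,j)$ of the right side is zero, so $K_{wz}=0$. Hence $D=0$, and the conditions of Theorems 1 and 3 fail. ∎

Thus the unknown size distribution does not affect what can be learned efficiently, while each increase of the largest size gives a strictly weaker model for the tasks r and p.

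## 5 Convexity

A virtual label matrix $\tilde Y$ with $\tilde YM=I$ turns a proper loss $\tilde\Psi$ into the proper weak loss $\tilde Y^\top\tilde\Psi$. By [6, Section 5], this map preserves the convexity of all losses exactly when $\tilde Y\ge0$. Theorem 3 and the proof of Corollary 1 give the following.

**Corollary 3.** *For a rational mixing matrix $M$, these statements are equivalent:*

1. *Some left inverse of $M$ turns every convex conventional loss into a convex weak loss.*
2. *$M\succeq_p I$.*
3. *Every class is anchored in the set of all classes.*

Particular losses may stay convex under signed virtual labels [15], and particular algorithms may still be converted [8, 12]. A single procedure for all probability estimators exists only under the sign condition, even if it uses no loss function at all.

## 6 Conclusions

We have characterized when one weak label model replaces another for arbitrary efficient learners, in the black-box sense. For learners that expect a known full-rank matrix, agnostic classification needs a linear map between the models, and probability estimation needs a non-negative one. Realizable classification needs a non-negative map on each mixed set of types, and this characterization covers every separated polytope.

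We have not shown that these separations hold without an oracle under a standard cryptographic assumption. The degree of the polynomial overhead in our recursive conversion can grow with the number of types, and we have not tried to minimize it.

## Appendix

### Proof of Theorem 1: Sufficiency

Fix an oracle and a learner $L$ for $\mathcal F$ from $\mathcal R$. A *$T$-source* with target $f\in\mathcal F_n$ draws $(x,t)$ from any distribution with $t\in T$ and $j(t)=f(x)$. It then draws $z\sim m_t$ and shows $(x,z)$. By writing $M(x)e_{f(x)}$ as a convex combination of vertices, we see that every realizable $\mathcal Q$-source is a $T$-source for the set of all types.

We build a learner $L_T$ for $T$-sources by induction on $|T|$. If $T$ is not mixed, it returns a constant. Otherwise, take a valid $K$ whose set $S\subseteq T$ of kept types is mixed. Since the constraints are rational, we may take $K$ rational, with column sums at most one. Put

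$$\kappa=\min_{t\in S}\mathbf 1^\top Km_t>0,\qquad T_i=T\setminus\{t\in S:j(t)\ne i\}\quad(1\le i\le c).$$

Each $T_i$ is a proper subset of $T$, because $S$ is mixed.

Let $k_1$ bound the sample sizes of the $L_{T_i}$ for error $\epsilon/3$ and failure probability $\delta/(4c)$. Choose a polynomial $k_2$ such that an event of probability at least $\epsilon/(3c)$ occurs $k_1$ times in $k_2$ trials, except with probability $\delta/(4c)$. Set $\xi=\min\{\epsilon/3,\delta/(4k_2)\}$.

*First stage.* Relabel the examples by $K$. By (1) and convexity, the new label of a surviving instance $x$ has its distribution in $\mathcal R_{f(x)}$. The survivors therefore form an $\mathcal R$-source with target $f$.

Run $L$ on them with error $\kappa\xi$ and failure probability $\delta/8$, and call the result $g$. Draw enough examples to supply $L$, except with probability $\delta/8$, whenever the survival probability is at least $\kappa\xi$. If the supply is insufficient, let $g$ be constant. Whatever the survival probability, $\Pr(\text{survival and }g(x)\ne f(x))\le\kappa\xi$, except with probability $\delta/4$. Hence the event

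$$B=\{t\in S,\ g(x)\ne f(x)\}$$

has probability at most $\xi$.

*Second stage.* Draw $k_2$ new examples. For each $i$, give the first $k_1$ with $g(x)=i$ to $L_{T_i}$, and call the result $g_i$. Use a constant if there are too few. Return $x\mapsto g_{g(x)}(x)$.

Except with probability $k_2\xi\le\delta/4$, this sample can be coupled to equal a sample from the source conditioned on the complement of $B$. That source, further conditioned on $g(x)=i$, is a $T_i$-source with target $f$, because both events depend only on $(x,t)$.

Except with probability $\delta/2$, every region of conditional probability at least $\epsilon/(3c)$ is therefore learned with error $\epsilon/3$. The lighter regions contribute at most $\epsilon/3$ to the error, and so does $B$. The total failure probability is at most $\delta$. The recursion has constant depth, so the running time is polynomial. ∎

### The Oracle

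The lower bounds in Theorems 1 and 3 share one construction. Fix a finite set $\Sigma$ of hidden states, a positive distribution $\pi$ on it, and a weak label distribution $m_\sigma$ for each state. An *array* is a family $r=(r_\sigma)_{\sigma\in\Sigma}$ of vectors in $\mathbb R^{d'}$. Define the polyhedral cone

$$\mathcal K=\{(\pi_\sigma Km_\sigma)_\sigma:K\ge0\}.$$

Fix also a polyhedral cone $\mathcal C$ of arrays and a Lipschitz, positively homogeneous function $G$ on arrays such that

$$G\le0\quad\text{on }\mathcal C\cap\mathcal K. \tag{3}$$

A *list* consists of $k\ge n$ pairs $(x_l,w_l)\in\mathcal X_n\times\{1,\dots,d'\}$. Its count array under $h:\mathcal X_n\to\Sigma$ is

$$C_\sigma=\sum_{l:\,h(x_l)=\sigma}e_{w_l}.$$

We say that $h$ *passes* the list if the $x_l$ are distinct and

$$\|C-r\|\le k^{2/3}\quad\text{and}\quad G(r)\ge k^{3/4}\quad\text{for some }r\in\mathcal C. \tag{4}$$

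For every $n$, key $s\in\{0,1\}^n$ and $x\in\mathcal X_n$, draw $h_s(x)\sim\pi$ independently. The oracle answers two kinds of query.

- Given $(s,x)$, it returns $h_s(x)$.
- Given a list, it returns a key whose function passes, or reports that there is none. The key is chosen by a fixed *selection rule* that depends only on the list, the passing keys and their functions.

Write $\zeta_k=2d'|\Sigma|\exp(-2k^{1/3})$. If the $k$ entries of a list contribute independently to $C$, Hoeffding's inequality gives

$$\Pr\big(\|C-\mathbb EC\|>k^{2/3}\big)\le\zeta_k. \tag{5}$$

**Lemma 1.**

*(a) Fix the oracle and a key $s$. Suppose a list is drawn i.i.d. and its count array under $h_s$ has mean $k\bar r$, with $\bar r\in\mathcal C$ and $G(\bar r)\ge k^{-1/4}$. Except with probability $\zeta_k$, either an instance is repeated or $h_s$ passes.*

*(b) Let $\Lambda(v,\sigma)$ be a bounded function of a prediction $v$ and a state. Let $\Lambda_0=\inf_v\sum_\sigma\pi_\sigma\Lambda(v,\sigma)$ and $\gamma>0$. Consider examples with $x$ uniform and $z\sim m_{h_s(x)}$. For almost every oracle, no polynomial-time algorithm returns with probability at least $1/2$, for all large $n$ and all $s$, a circuit $g$ with $\mathbb E_x\Lambda(g(x),h_s(x))\le\Lambda_0-\gamma$.*

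*Proof.* Part (a) follows from (5), with $r=k\bar r$ in (4).

For (b), we use Hoffman's bound [9]: the distance from a point to the solution set of a fixed feasible system of linear inequalities is at most a constant times its largest violation. Applied to inequalities defining $\mathcal C$ and $\mathcal K$, it gives

$$\operatorname{dist}(r,\mathcal C\cap\mathcal K)=O(\operatorname{dist}(r,\mathcal K))\qquad(r\in\mathcal C).$$

By (3), $G(r)\le O(\operatorname{dist}(r,\mathcal K))$ on $\mathcal C$. For large $n$, therefore, passing implies

$$\operatorname{dist}(C,\mathcal K)>k^{2/3}. \tag{6}$$

Fix an algorithm. Run it, and evaluate its output on $n$ new uniform test instances. Say that it *wins* if its average of $\Lambda$ there is at most $\Lambda_0-\gamma/2$. Let a polynomial $q$ bound the number of examples, the number of queries and the lengths of the queries in this whole experiment.

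Draw an oracle $O$, a further function $h^*$ with independent $\pi$-distributed values, and a uniform key $s^*$, all independently. Use $h^*$ to generate the examples and to score the test instances. In the *ideal* experiment, queries are answered by $O$. In the *real* one, they are answered by the oracle obtained from $O$ by replacing $h_{s^*}$ with $h^*$. The real experiment has the distribution of a random oracle with a uniformly chosen target key.

The two experiments agree unless, in the ideal one:

1. a query evaluates the key $s^*$;
2. $h^*$ passes a submitted list; or
3. $h_{s^*}$ passes a submitted list.

The ideal run is independent of $s^*$, so the first event has probability at most $q2^{-n}$.

The training and test instances are all distinct with probability $1-o(1)$. Assume this, and condition on these instances, the weak labels, $O$ and the random bits of the algorithm. All queries and predictions are now fixed, and the values of $h^*$ remain independent. At a training instance with label $z$, state $\sigma$ has probability $\pi_\sigma(m_\sigma)_z/p_z$, where $p=\sum_\sigma\pi_\sigma m_\sigma$. Elsewhere it has probability $\pi_\sigma$.

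A list entry with label $w$ thus has mean contribution $(\pi_\sigma Km_\sigma)_\sigma$, with $K=e_we_z^\top/p_z$ in the first case and $K=e_w\mathbf 1^\top$ in the second. Hence $\mathbb EC\in\mathcal K$. By (5) and (6), the second event has probability at most $q\zeta_n+o(1)$.

The same calculation, without training data, shows that each $h_s$ passes a fixed list with probability at most $\zeta_n$, independently over $s$. By Hoeffding's inequality, the fraction of passing keys exceeds $\zeta_n+2^{-n/3}$ with probability at most $\exp(-2^{n/3})$. There are only $2^{\mathrm{poly}(n)}$ lists of length at most $q$, so with probability $1-o(1)$ this bound on the fraction holds for all of them. The third event therefore has probability at most $q(\zeta_n+2^{-n/3})+o(1)$.

Under the conditioning above, the test values of $\Lambda$ are independent and bounded, with means at least $\Lambda_0$. The probability of winning is thus $o(1)$ in the ideal experiment, and hence in the real one. If the algorithm had the stated guarantee on a set of oracles of positive measure, this probability would stay bounded away from zero. There are countably many algorithms, which proves (b). ∎

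The next lemma deals with repeated instances. It applies to both tasks r and p.

**Lemma 2.** *A class has a learner from a model if the following two polynomial-time routines exist.*

- *The first learns whenever the source is concentrated on one instance.*
- *The second draws $k$ examples and predicts within a fixed finite set of values with finite losses. It fails with probability at most $\delta$ plus the probability that two of its instances coincide.*

*Proof.* Let $\tau=\delta\epsilon/k^2$. Except with probability $\delta$, a first sample of polynomial size contains every instance of probability at least $\tau$. Let $A$ be its set of instances. Partition $\mathcal X_n$ into the singletons of $A$ and one remaining cell. Conditioning on a cell gives a source of the same model and task.

Use the first routine on each singleton, with failure probability $\delta/|A|$, and the second on the remaining cell. Except with probability $\delta$, a second sample of polynomial size supplies every cell of probability at least $\epsilon/(|A|+1)$. On cells with too few examples, predict a fixed value with finite losses.

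If the remaining cell has probability at least $\epsilon$, a repetition there has probability at most $k^2\tau/\epsilon=\delta$. The unsupplied cells, together with the remaining cell if it is lighter, have probability at most $2\epsilon$ and bounded loss. On every other cell, the conditional risk is within $\epsilon$ of the best in the class. The excess risk is therefore $O(\epsilon)$, except with probability $O(\delta)$. Rescaling $\epsilon$ and $\delta$ completes the proof. ∎

### Proof of Theorem 1: Necessity

Let $T$ be a mixed set that violates the condition. Take $\Sigma=T$, $\pi$ uniform, and

$$\mathcal C=\prod_{t\in T}\operatorname{cone}\mathcal R_{j(t)},\qquad G(r)=\max_{j(t)\ne j(t')}\min\{\|r_t\|_1,\|r_{t'}\|_1\}.$$

A member of $\mathcal C\cap\mathcal K$ comes from a matrix valid on $T$. Such a matrix keeps types of at most one class, so (3) holds. Let $\mathcal F_n$ consist of the functions $f_s(x)=j(h_s(x))$.

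*There is no learner from $\mathcal Q$.* The examples in Lemma 1(b) form a $\mathcal Q$-source with target $f_s$. Take $\Lambda(v,t)=1[v\ne j(t)]$. Since $T$ is mixed, $\Lambda_0>0$. For almost every oracle, the lemma excludes learning with error $\Lambda_0/2$.

*There is a learner from $\mathcal R$.* The selection rule uses pairwise tests, a standard device in hypothesis selection [7]. Since $\mathcal R$ is separated, there are rational vectors $\phi_{ij}=-\phi_{ji}$ such that $\phi_{ij}^\top r\ge1$ for all $r\in\mathcal R_i$ when $i\ne j$. Put $\phi_{ii}=0$, and let $b$ bound the absolute values of all their entries. For classifiers $f,f'$ and a list, define

$$\Gamma(f,f')=\frac1k\sum_{l=1}^k\big(\phi_{f(x_l)f'(x_l)}\big)_{w_l}=-\Gamma(f',f).$$

From a set of candidates, select one that maximizes $\min_{f'}\Gamma(f,f')$, the minimum being over the candidates. Ties are broken in a fixed order. The oracle applies this rule to the $f_s$ with passing keys.

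Draw the list from an $\mathcal R$-source with target $f_s$. Where $f$ is correct, the summand has conditional mean at least $1[f'(x)\ne f_s(x)]$. Elsewhere it is at least $-b$. For polynomial $k$, Hoeffding's inequality gives, except with probability $\delta/2$,

$$\Gamma(f,f')\ge\operatorname{err}(f')-(b+1)\operatorname{err}(f)-\epsilon \tag{7}$$

for all pairs among $\mathcal F_n$ and the constants. If $\hat f$ is selected from candidates that include $f_0$, then (7) and the selection rule give $\Gamma(\hat f,f_0)\ge-(b+1)\operatorname{err}(f_0)-\epsilon$. Applying (7) to $(f_0,\hat f)$ yields

$$\operatorname{err}(\hat f)\le2(b+1)\operatorname{err}(f_0)+2\epsilon. \tag{8}$$

The routine submits its sample to the oracle. It then selects, by the same rule, among the constants and the returned function, if any.

If some constant has error at most $\epsilon$, (8) gives error $O(\epsilon)$. This also covers sources with one instance. Otherwise, two values of $h_s(x)$ with different classes each have probability at least $\epsilon/|T|$. The mean count array is $k\bar r$ with $\bar r\in\mathcal C$, and so $G(\bar r)\ge\epsilon/|T|$. Take $k\ge(|T|/\epsilon)^4$ with $\zeta_k\le\delta/2$. By Lemma 1(a), except with probability $\delta/2$, either an instance is repeated or $h_s$ passes. When it passes, two uses of (8) give error $O(\epsilon)$. Lemma 2 provides the learner. ∎

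### Proof of Theorem 2

Since $N$ has full rank, the condition says that the members of $\mathcal Q$ have a common left inverse $\tilde Y$, which can be taken rational.

Given one, choose $b\ge0$ with $\tilde Y+b\mathbf 1\mathbf 1^\top\ge0$, and relabel by $N(\tilde Y+b\mathbf 1\mathbf 1^\top)$. The product of this matrix with any $M\in\mathcal Q$ is $N(I+b\mathbf 1\mathbf 1^\top)$. Thus all instances survive with the same probability, and we obtain an $N$-source with posterior $(\eta+b\mathbf 1)/(1+bc)$. The accuracy $a$ of each classifier becomes $(a+b)/(1+bc)$. It suffices to run the given learner with excess error $\epsilon/(1+bc)$.

If there is no common left inverse, the assignment $m_t\mapsto e_{j(t)}$ on all types has no linear extension. Hence there are numbers $\lambda_t$ with

$$\sum_t\lambda_tm_t=0,\qquad v=\sum_t\lambda_te_{j(t)}\ne0.$$

Summing coordinates gives $\mathbf 1^\top v=\sum_t\lambda_t=0$. Take a positive distribution $\pi$ on types that gives each class mass $1/c$, and scale $\lambda$ so that $\pi\pm\lambda$ are distributions. For each sign, assign independent types from $\pi\pm\lambda$ to all instances, and let $x$ be uniform.

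With probability $1-o(1)$, polynomially many training instances and one test instance are all distinct. Given this, the observations have the same law under both signs. The test class is independent of them, with law $u\pm v$. The two expected accuracies of any algorithm therefore average to $1/c+o(1)$.

Under either sign, however, some constant classifier has expected accuracy above $1/c$ by a fixed amount. So the class of constants has no learner from $\mathcal Q$. It has one from $N$, obtained by averaging virtual labels. ∎

### Proof of Theorem 3

If $K\ge0$ and $KM=N$ throughout $\mathcal Q$, relabelling produces an $N$-source with the same $P$, at a constant cost in examples. This proves sufficiency. Suppose now that there is no such $K$.

*A separating functional.* For some row $\nu^\top$ of $N$, no non-negative vector has inner product $\nu_{j(t)}$ with $m_t$ for all types $t$. Farkas' lemma gives numbers $\lambda_t$ such that

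$$\sum_t\lambda_tm_t\le0,\qquad\sum_t\lambda_t\nu_{j(t)}>0.$$

Put $a_t=b(\mathbf 1-e_{j(t)})-\lambda_t\nu$, with $b>0$ so large that $u^\top a_t>0$ for all $t$. Then

$$\sum_ta_t^\top e_{j(t)}<0. \tag{9}$$

On the other hand, suppose that $K\ge0$, $v_t\ge0$ and $Nv_t=Km_t$ for all $t$. Then $\sum_t\lambda_t\nu^\top v_t$ is a coordinate of $K\sum_t\lambda_tm_t\le0$. Hence

$$\sum_ta_t^\top v_t\ge0. \tag{10}$$

*Realizing it by predictions.* For a probability vector $F$, let $\Delta(F)=\tilde\Psi(F)-\tilde\Psi(u)$. We claim that the vectors $\Delta(F)$, with $F$ rational and interior, generate a cone containing $\{a:u^\top a>0\}$.

Let $v$ have non-negative inner product with all of them, and hence, by continuity, with $\Delta(F)$ for all interior $F$. Adding a large multiple of $u$ and normalizing gives an interior probability vector $\eta$ with the same property. Then $\eta^\top\tilde\Psi(\eta)\ge\eta^\top\tilde\Psi(u)$, and strict properness forces $\eta=u$. Since $u^\top\Delta(F)>0$ for $F\ne u$, the dual cone is the ray through $u$. The closure of the generated cone is therefore $\{a:u^\top a\ge0\}$. A convex set contains the interior of its closure, which proves the claim.

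There are thus finitely many states $\sigma=(t,F)$, positive weights $\pi_{t,F}$ and a number $\mu>0$ with

$$\sum_F\pi_{t,F}\Delta(F)=\mu a_t\qquad\text{for every type }t. \tag{11}$$

Scale the weights and $\mu$ down, and add weight to states $(t,u)$ until each class has total weight $1/c$. This preserves (11), since $\Delta(u)=0$. State $\sigma=(t,F)$ has class $j(\sigma)=j(t)$, label distribution $m_\sigma=m_t$ and prediction $F_\sigma=F$.

Let $\tilde Y$ be a rational left inverse of $N$, and set

$$\mathcal C=\prod_\sigma N\mathbb R^c_{\ge0},\qquad G(r)=-\sum_\sigma\Delta(F_\sigma)^\top\tilde Yr_\sigma.$$

If $r=(\pi_\sigma Km_\sigma)_\sigma$ lies in $\mathcal C$, then $v_t=\tilde YKm_t$ satisfies $v_t\ge0$ and $Nv_t=Km_t$. By (10) and (11), $G(r)=-\mu\sum_ta_t^\top v_t\le0$. Thus (3) holds.

Let $\mathcal F_n$ consist of the functions $f_s(x)=F_{h_s(x)}$. The oracle selects the first passing key that maximizes $G(C)$.

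*There is no learner from $\mathcal Q$.* The examples in Lemma 1(b), with $y=j(h_s(x))$, form a $\mathcal Q$-source. Put $R_0=u^\top\tilde\Psi(u)$ and

$$\Lambda(v,\sigma)=\min\{\tilde\Psi_{j(\sigma)}(v),\,cR_0\}.$$

The classes have equal weights, so $\Lambda_0=R_0$. Indeed, if one component is truncated, it alone contributes $R_0$, and otherwise properness applies.

For almost every oracle, the frequencies of the values of $h_s$ tend to $\pi$ uniformly in $s$, by Hoeffding's inequality and the Borel–Cantelli lemma. By (9) and (11), the risk of $f_s$ then tends to

$$R_0+\mu\sum_ta_t^\top e_{j(t)}=R_0-3\gamma$$

for some $\gamma>0$. A learner with $\epsilon\le\gamma$ would reach risk at most $R_0-\gamma$ for all large $n$ and all $s$. Since $\Lambda$ does not exceed the loss, this contradicts Lemma 1(b).

*There is a learner from $N$.* For any $N$-source, let the *gain* of $s$ be the risk of the constant $u$ minus that of $f_s$. The count array under $h_s$ has mean $k\bar r$, where $\bar r\in\mathcal C$ and $G(\bar r)$ equals this gain. Since $G$ is linear, $G(C)/k$ is an average of bounded unbiased estimates of it. For polynomial $k\ge\epsilon^{-4}$, all $2^n$ gains are estimated within $\epsilon$, except with probability $\delta/2$. Take $k$ so large that also $\zeta_k\le\delta/2$ and (4) implies $G(C)\ge0$.

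The routine submits its sample to the oracle. It outputs $f_s$ if a key $s$ is returned, and $u$ otherwise. If the best gain is at least $\epsilon$, Lemma 1(a) applies to the best key. When that key passes, the excess risk is at most $2\epsilon$. If the best gain is below $\epsilon$, the output has gain at least $-\epsilon$, and the same bound holds.

It remains to treat a source with one instance, whose posterior we call $\eta$. Average the virtual labels and project onto the simplex, using enough examples that the result satisfies $\|\hat\eta-\eta\|\le\epsilon/c$, except with probability $\delta$. Predict $F=(1-\epsilon)\hat\eta+\epsilon u$. Then $F\ge(1-\epsilon)\eta$. Non-negativity and properness give, for every $\sigma$,

$$(1-\epsilon)\,\eta^\top\tilde\Psi(F)\le F^\top\tilde\Psi(F)\le F^\top\tilde\Psi(F_\sigma)\le(1-\epsilon)\,\eta^\top\tilde\Psi(F_\sigma)+\epsilon\|\tilde\Psi(F_\sigma)\|.$$

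The excess risk is $O(\epsilon)$, and Lemma 2 provides the learner. ∎
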